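\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limits of feedback control for distributed ledgers: A sawtooth bound for the fluid Tangle under Tips Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraro, Penzkofer, King and Shorten defend a DAG-based ledger against the Tips Inflation Attack by adjusting the number of parents of each block. We bound what any controller of this kind can achieve in their fluid model, which has uniform tip selection, constant delay and arrival rate, and no expiry of tips. Given a budget of $c$ honest references per block on average, the tip pool is at least as large, in the increasing convex order, as a member of an explicit family of sawtooth waves. For a constant attack, and with no floor or cap on the number of parents, short periodic pulses come within $2\%$ of the resulting bounds on the mean and on the peak pool for every $c>1$. For the mean the bound is exact when $1<c\le1.88$ and along an unbounded sequence of budgets. It follows that regulation to an equilibrium never minimises the mean pool, minimises the peak exactly when $c\ge2$, and cannot be improved by more than a factor of two.
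\end{abstract}

\section{Introduction}

A ledger built on a Directed Acyclic Graph (DAG) must keep its pool of unapproved blocks, or \emph{tips}, small. Tips are removed when new blocks reference them, and each reference has to be transmitted, checked and stored. An attacker who creates tips without removing any therefore forces the honest nodes to accept a larger pool or to pay for more references. This paper studies the exchange rate between the two.

Earlier analyses give this rate at equilibrium. Let blocks arrive at rate $\beta$ and become visible after a delay $h$, and let a proportion $p$ of them select $k$ tips uniformly. For $pk>1$ the equilibrium pool size is
\begin{equation}\label{equil}
\frac{c}{c-1}\,\beta h,\qquad c=pk .
\end{equation}
See \cite{popov,kusmierz} for $p=1$, and \cite{source,camargo} for $p<1$. Ferraro, Penzkofer, King and Shorten \cite{source} let $k$ grow with the observed pool and prove that this keeps the pool bounded for every $p>0$. Their controller does not cancel the attack, and they leave more elaborate designs, such as integral action, for future work. Later defences expire or filter tips \cite{camargo,zhao}, at the risk of orphaning blocks. To our knowledge, no lower bound has been given for general controllers $k(t)$, beyond the counting condition that at least one reference per block is needed.

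Any controller that settles to an equilibrium lies on the curve (\ref{equil}), so one might expect this curve to be the limit. We show that it is not. The contributions, all for the fluid model of \cite{source}, are the following.
\begin{itemize}
\item A lower bound for every controller, however it is designed and whatever it knows. It applies to all nondecreasing convex costs of the pool size at once (Theorem~\ref{thm:lower}).
\item A pulsed feedback law, which uses both $k=0$ and large $k$. For constant $p$, in the limit of short pulses, it meets the bounds for the mean and for the peak, each on an interval and an infinite sequence of budgets. It is within $2\%$ at every other budget $c>1$ (Theorem~\ref{thm:sharp}).
\item The exact price of cancelling a constant attack when $k(t)\ge0$ is unrestricted. Restoring the attack-free pool size $2\beta h$ costs $2/p$ parents per honest block if the peak is to be restored, and $(3\ln3)/(2p)\approx1.65/p$ if the mean is (Corollary~\ref{cor}).
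\end{itemize}

That periodic operation can outperform a steady state is classical \cite{bittanti}, also for systems with delay \cite{colonius}. Those criteria are local, whereas the bound here is global. For a related scalar bilinear system without delay, constant inputs are optimal \cite{sadeghi,katriel}. Our proof uses two standard devices: adding an exact derivative to a cost, as in calibration proofs of isoperimetric inequalities, and testing convex order on hinge functions \cite{shaked}.

\section{Structure of the paper}

Section~\ref{sec:tangle} recalls the protocol and the attack. Section~\ref{sec:model} sets up the model and proves the lower bound. Section~\ref{sec:control} gives the pulsed law and compares it with the bound. Section~\ref{sec:numbers} contains numerical values and practical remarks, and Section~\ref{sec:end} states what remains open.

\section{The Tangle and the Tips Inflation attack}\label{sec:tangle}

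In the Tangle \cite{popov}, an honest block chooses its parents among the visible tips. We assume throughout that the choice is uniform. The block and its references become visible after time $h$. A tip is \emph{free} until it is first chosen. It is then \emph{pending} for time $h$, after which it leaves the pool. Nodes cannot tell pending tips from free ones, so some references are wasted. In the Tips Inflation Attack, a proportion $1-p$ of the blocks reference no tip at all.

The waste suggests that the timing of references matters. If honest nodes select in bursts, and each burst comes just after an earlier one has become visible, they select when few tips are pending. On the other hand, new tips must wait for the next burst. The lower bound below balances these two effects.

\section{Model}\label{sec:model}

\subsection{Fluid model with an arbitrary controller}

Let $x(t)$ be the amount of free tips and $l(t)$ the amount of all tips. The fluid model of \cite{source}, which extends that of \cite{fluid}, is
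\[
x'=\beta\Big(1-pk\,\frac{x}{l}\Big),\qquad
l(t)-x(t)=\int_{t-h}^t\beta pk\,\frac{x}{l}.
\]
After one delay period these equations give $l(t)=\beta h+x(t-h)$. We measure time in units of $h$ and tips in units of $\beta h$. Writing $u=pk/l$ for the rate at which each tip is selected, we obtain
\begin{equation}\label{model}
x'=1-ux,\qquad l(t)=1+x(t-1),\qquad pk=ul .
\end{equation}

A \emph{trajectory} is given by a locally integrable $u\ge0$ on $[-1,\infty)$ and a value $x(-1)>0$. Then $x$ is positive and locally absolutely continuous, $x'\le1$, and $l$ and $pk$ are defined for $t\ge0$. This covers every control law, and it allows $p$ to vary with time. For a function $\varphi$ of time we put
\[
\av{\varphi}=\limsup_{T\to\infty}\frac1T\int_0^T\varphi(t)\,dt .
\]
A trajectory \emph{has budget $c$} if $\av{pk}\le c$. Its \emph{mean} pool is $\av l$ and its \emph{peak} pool is $\limsup_{t\to\infty}l(t)$.

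The results are expressed through the function
\[
B(\alpha)=\frac{\alpha}{e^\alpha-1},\qquad B(0)=1 .
\]
On $[0,\infty)$ it is positive and decreasing, and
\begin{equation}\label{Bfacts}
B'(0)=-\tfrac12,\qquad 0<B''\le\tfrac16 .
\end{equation}
Indeed, $B(\alpha)+\frac\alpha2=\frac\alpha2\coth\frac\alpha2$, and $r\coth r$ has second derivative $2(r\coth r-1)/\sinh^2r>0$. In the expansion
\[
B(\alpha)=1-\frac\alpha2+\sum_{j\ge1}\frac{2\alpha^2}{\alpha^2+4\pi^2j^2},
\]
the $j$th term has second derivative at most $1/(\pi j)^2$.

For $c>1$ and an integer $n\ge1$, let $r_n(c)$ be the positive solution of
\[
n\,r+B(r)=c .
\]
It is unique, increases with $c$, and decreases to $0$ as $n\to\infty$. For $s\in[0,1]$ define
\[
R_s(c,\alpha)=\frac{c+s\alpha}{c-B(\alpha)},\qquad
F_s(c)=\min_{0\le\alpha\le r_1(c)}R_s(c,\alpha).
\]
As $s$ runs from $0$ to $1$, $R_s(c,\alpha)$ traces one tooth of a sawtooth. The choice $\alpha=0$ gives the equilibrium (\ref{equil}).

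\subsection{Periodic trajectories}

In this subsection $x$ is positive, periodic and locally absolutely continuous on $\mathbb R$, and $u=(1-x')/x\ge0$. The period is arbitrary. Put
\[
f(t)=x(t-1),\qquad \mu=\av u,\qquad W=\av{uf}.
\]
Since $x'/x$ has mean zero, we have
\begin{equation}\label{muW}
\mu=\av{1/x}>0,\qquad \av{pk}=\mu+W .
\end{equation}
We need two lower bounds on $W$. The first uses the length of the delay.

\begin{lem}\label{lem:delay}
$W\ge B(\mu)$.
\end{lem}

\begin{proof}
Let $U$ be a primitive of $u$, and define the periodic functions
\[
y(t)=\sum_{j\ge1}e^{U(t-j)-U(t)},\qquad M(t)=U(t+1)-U(t).
\]
The series converges because $\mu>0$. The periodic solution of $x'=1-ux$ is $x(t)=\int_0^\infty e^{U(t-\rho)-U(t)}d\rho$. As $U$ is nondecreasing,
\[
f(t)=\int_0^1\sum_{j\ge1}e^{U(t-r-j)-U(t-1)}dr\ge\int_0^1y(t-r)\,dr .
\]
Multiplying by $u(t)$, averaging and shifting time gives $W\ge\av{yM}$.

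Next, $y(t+1)=e^{-M(t)}(1+y(t))$. With $v=\ln(1+1/y)$, this reads
\[
M(t)=v(t)-\ln\frac{y(t+1)}{y(t)} .
\]
Hence $\av v=\av M=\mu$. Using $yv=B(v)$ and $\ln r\le r-1$, we also get
\[
y(t)M(t)\ge B(v(t))-y(t+1)+y(t).
\]
Thus $W\ge\av{B(v)}\ge B(\mu)$ by Jensen's inequality.
\end{proof}

The second bound is of isoperimetric type. The quantity $\av{fx'/x}$ is a weighted area enclosed, per unit time, by the plane curve $(f,x)$. Both coordinates of this curve may fall at any speed, but they rise at speed at most one. We write $z^\pm=\max(\pm z,0)$.

\begin{lem}\label{lem:area}
For any $a,b,\gamma>0$, define for $\xi>0$
\[
z(\xi)=\ln\frac\xi b+\gamma(\xi-a),\qquad
K(\xi)=\frac{z(\xi)^+}{\gamma\xi}+z(\xi)^- .
\]
Then $W\ge1-\av{K(x)}$.
\end{lem}

\begin{proof}
Let $Z=\ln(x/b)+\gamma(f-a)$, so that $Z'=x'/x+\gamma f'$. The functions $Z^-Z'$ and $(Z-\gamma f)x'/x$ are derivatives of periodic absolutely continuous functions, and so have mean zero. Therefore
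\begin{align*}
\gamma\av{fx'/x}&=\av{Z^+x'/x}-\av{Z^-x'/x}\\
&=\av{Z^+x'/x}+\gamma\av{Z^-f'}\\
&\le\av{Z^+/x}+\gamma\av{Z^-},
\end{align*}
because $x'\le1$ and $f'\le1$. Since $W=\av{f/x}-\av{fx'/x}$, we obtain
\[
W\ge\av J,\qquad J=\frac fx-\frac{Z^+}{\gamma x}-Z^- .
\]
Where $Z\ge0$, write $Z=z(x)+\gamma(f-x)$. This gives $J=1-z(x)/(\gamma x)$. Where $Z<0$, write $Z=z(f)-\ln(f/x)$. This gives
\[
J=z(f)+\frac fx-\ln\frac fx\ge1+z(f).
\]
In both cases $J\ge1-z(x)^+/(\gamma x)-z(f)^-$. Finally, $\av{z(f)^-}=\av{z(x)^-}$, as $f$ is a shift of $x$.
\end{proof}

We now compare $x$ with a sawtooth that has the same value of $\mu$. For $d\ge0$ let
\begin{equation}\label{ab}
a=a(d)=\frac{B(\mu d)}{\mu},\qquad b=b(d)=a+d ,
\end{equation}
and let $\sigma_d$ be the uniform probability measure on $[a,b]$, a point mass if $d=0$. Since $b/a=e^{\mu d}$, we have
\begin{equation}\label{moments}
\int\frac{d\sigma_d}{\xi}=\mu,\qquad
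\int\ln\frac b\xi\,d\sigma_d=1-B(\mu d).
\end{equation}
The idea is to widen the sawtooth until it touches the distribution of $x$. The point of contact then selects the parameter $\gamma$ in Lemma~\ref{lem:area}.

\begin{lem}\label{lem:saw}
There is $d\in[0,1]$ such that $W\ge B(\mu d)$ and
\begin{equation}\label{order}
\av{\Phi(l)}\ge\int\Phi(1+\xi)\,d\sigma_d
\end{equation}
for every nondecreasing convex $\Phi:\mathbb R\to\mathbb R$.
\end{lem}

\begin{proof}
For $m>0$ define
\[
\Delta_d(m)=\av{(1-m/x)^+}-\int(1-m/\xi)^+d\sigma_d .
\]
This is jointly continuous in $(d,m)$. If $m\notin(a,b)$, the integral equals $(1-m\mu)^+$, so $\Delta_d(m)\ge0$ by Jensen's inequality. In particular $\Delta_0\ge0$. Let $d$ be the largest number in $[0,1]$ such that $\Delta_d(m)\ge0$ for all $m>0$.

Suppose that $\psi(\xi)=\xi\phi(\xi)$ is a difference of convex functions on $(0,\infty)$. On a compact interval containing $[a,b]$ and the range of $x$, Taylor's formula for $\psi$ gives
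\[
\phi(\xi)=A_0+\frac{A_1}{\xi}+\int(1-m/\xi)^+\,\psi''(dm),
\]
with constants $A_0,A_1$ and the integral taken over that interval. By (\ref{muW}) and (\ref{moments}),
\begin{equation}\label{rep}
\av{\phi(x)}-\int\phi\,d\sigma_d=\int\Delta_d(m)\,\psi''(dm).
\end{equation}
For $\phi(\xi)=\Phi(1+\xi)$ we have $\psi''=2\phi'+\xi\phi''\ge0$, which proves (\ref{order}).

It remains to bound $W$. If $d=1$, Lemma~\ref{lem:delay} applies. If $d<1$, take $d_j\in(d,1]$ tending to $d$, and $m_j$ with $\Delta_{d_j}(m_j)<0$. Then $m_j\in(a(d_j),b(d_j))$. A limit point $m$ lies in $[a,b]$ and satisfies $\Delta_d(m)=0$. There are three cases.

\emph{Case $m=a$.} Here $\av{(1-a/x)^+}=1-a\mu=\av{1-a/x}$, so $x\ge a$ everywhere. Hence $W=\av{uf}\ge a\mu=B(\mu d)$.

\emph{Case $m=b>a$.} Here $\av{(1-b/x)^+}=0$, so $x\le b$ everywhere. Apply Lemma~\ref{lem:area} with parameters $(b,b,\gamma)$ and let $\gamma\to0$. This gives $W\ge1-\av{\ln(b/x)}$. The function $\xi\ln(b/\xi)$ is concave, so (\ref{rep}) and (\ref{moments}) give $\av{\ln(b/x)}\le1-B(\mu d)$.

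\emph{Case $a<m<b$.} Apply Lemma~\ref{lem:area} with $a$, $b$ and $\gamma=\ln(b/m)/(m-a)$. Then $z$ is increasing and $z(m)=0$. The continuous function $\psi(\xi)=\xi K(\xi)$ equals $-\xi z(\xi)$ for $\xi\le m$ and $z(\xi)/\gamma$ for $\xi\ge m$. Both pieces are concave. So $\psi''$ is nonpositive apart from an atom at $m$, where $\Delta_d$ vanishes. By (\ref{rep}), $\av{K(x)}\le\int K\,d\sigma_d$.

To evaluate this integral, note that $K=z^+z'/\gamma-z$, $z(a)<0$ and $z(b)=\gamma d$. Thus
\[
\int_a^bK\,d\xi=\frac{\gamma d^2}2-\int_a^bz\,d\xi=\int_a^b\ln\frac b\xi\,d\xi .
\]
By (\ref{moments}), $\int K\,d\sigma_d=1-B(\mu d)$, and again $W\ge B(\mu d)$.
\end{proof}

\subsection{A lower bound for every controller}

Removing the assumption of periodicity gives the first main result.

\begin{thm}\label{thm:lower}
Consider any trajectory of (\ref{model}) with budget $c<\infty$ and $\av l<\infty$. Then $c>1$, and there is $\alpha\in[0,r_1(c)]$ such that
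\begin{equation}\label{main}
\av{\Phi(l)}\ge\int_0^1\Phi\Big(\frac{c+s\alpha}{c-B(\alpha)}\Big)\,ds
\end{equation}
for every nondecreasing convex $\Phi:\mathbb R\to\mathbb R$. In particular,
\begin{equation}\label{meanpeak}
\av l\ge F_{1/2}(c),\qquad \limsup_{t\to\infty}l(t)\ge F_1(c).
\end{equation}
\end{thm}

\begin{proof}
We close long pieces of the trajectory into periodic ones. We have
\[
\int_0^T\frac{dt}x=\int_0^Tu\,dt+\ln\frac{x(T)}{x(0)} .
\]
As $u\le ul$ and $x(T)\le x(0)+T$, it follows that $\av{1/x}\le c$. Hence there are a constant $N$ and times $T_j\to\infty$ with $l(T_j)+1/x(T_j)\le N$. Since $x'\le1$, we have $x\le N$ on $[T_j-1,T_j]$.

Put $D=N+x(-1)+1$. Let $x_j$ equal $x$ on $[-1,T_j]$ and run linearly from $x(T_j)$ to $x(-1)$ on $[T_j,T_j+D]$. Extend it with period $T_j+D+1$. The linear piece has slope in $[-1,1]$, so $x_j$ is a periodic trajectory. Its functions $u_j,l_j$ agree with $u,l$ on $[0,T_j]$. On the rest of the period, which has length $D+1$, both $l_j$ and $\int u_j$ are bounded independently of $j$. Therefore, for every $\Phi$,
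\[
\limsup_j\av{u_jl_j}\le c,\qquad
\limsup_j\av{\Phi(l_j)}\le\av{\Phi(l)} .
\]

Let $\mu_j=\av{u_j}$, and let $d_j$ be given by Lemma~\ref{lem:saw}. We have $1/\av{x_j}\le\mu_j\le\av{u_jl_j}$. So along a subsequence, which does not depend on $\Phi$, the pair $(\mu_j,d_j)$ converges to some $(\mu,d)$ with $\mu>0$ and $d\in[0,1]$. In the limit, (\ref{order}) holds for the original trajectory, and
\[
c\ge\mu+B(\alpha),\qquad\text{where }\alpha=\mu d\le\mu .
\]
Consequently $c\ge\mu+B(\mu)>1$. Also $c\ge\alpha+B(\alpha)$, that is, $\alpha\le r_1(c)$. Moreover, by (\ref{ab}),
\[
1+a+sd=1+\frac{B(\alpha)+s\alpha}{\mu}\ge R_s(c,\alpha).
\]
This proves (\ref{main}). For the mean, take $\Phi(\xi)=\xi$. If the peak $L$ is finite, take $\Phi(\xi)=(\xi-L)^+$. The left side of (\ref{main}) is then zero, which forces $R_1(c,\alpha)\le L$.
\end{proof}

\section{Control algorithm}\label{sec:control}

From now on $p\in(0,1]$ is constant. Fix an integer $n\ge1$, a gain $\kappa>0$ and a pulse width $0<\varepsilon<1/n^2$. With period $P=1/n+\varepsilon$, consider the feedback law
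\begin{equation}\label{law}
k(t)=\begin{cases}
\kappa\,l(t)/\varepsilon,& t\bmod P\in[0,\varepsilon),\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Between pulses, honest blocks attach to blocks that are already approved. The period is chosen so that each pulse starts just after the $n$th previous one has become visible.

\begin{lem}\label{lem:pulse}
Let $\alpha=p\kappa$ and $c=n\alpha+B(\alpha)$. Under (\ref{law}), every solution converges exponentially to one periodic solution. As $\varepsilon\to0$, $\av{pk}$ tends to $c$, the mean pool tends to $R_{1/2}(c,\alpha)$, and the peak pool tends to $R_1(c,\alpha)$.
\end{lem}

\begin{proof}
We have $u=\alpha/\varepsilon$ during pulses and $u=0$ otherwise. The equation for $x$ is thus linear, and the difference of two solutions shrinks by the factor $e^{-\alpha}$ in each period. Between pulses the periodic solution rises at unit speed from some $a_\varepsilon$ to $a_\varepsilon+1/n$. Integrating over a pulse gives
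\[
a_\varepsilon=e^{-\alpha}\Big(a_\varepsilon+\frac1n\Big)+\frac\varepsilon\alpha(1-e^{-\alpha}),
\]
so $a_\varepsilon=B(\alpha)/(n\alpha)+\varepsilon/\alpha$. During a pulse $x$ decreases. The claims on the mean and the peak follow, because $1+a_\varepsilon+s/n\to R_s(c,\alpha)$.

For $t\in[0,\varepsilon)$, the time $t-1$ is congruent modulo $P$ to $t+n\varepsilon\in[\varepsilon,P)$. Hence $l(t)=1+a_\varepsilon+t+(n-1)\varepsilon$, and
\[
\av{pk}=\frac\alpha P\Big(1+a_\varepsilon+\big(n-\tfrac12\big)\varepsilon\Big)\to n\alpha+B(\alpha).\qedhere
\]
\end{proof}

\subsection{Optimality of the pulsed law}

Let $V_{1/2}(c)$ and $V_1(c)$ be the infima of the mean and of the peak pool over all trajectories with budget $c>1$. Apply Theorem~\ref{thm:lower}, and Lemma~\ref{lem:pulse} with $\alpha$ increasing to $r_n(c)$. For $s\in\{\frac12,1\}$ and every $n$, this gives
\begin{equation}\label{sandwich}
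F_s(c)\le V_s(c)\le R_s(c,r_n(c)).
\end{equation}
The two sides come from the same function of $\alpha$. The lower bound minimises it over an interval, and the pulses realise the points $r_1>r_2>\cdots$ of that interval.

For $\alpha>0$, the derivative $\partial R_s/\partial\alpha$ has the sign of $c-C_s(\alpha)$, where
\[
C_s(\alpha)=\frac{s\,(B(\alpha)-\alpha B'(\alpha))}{s+B'(\alpha)} .
\]
By (\ref{Bfacts}), the numerator is positive and decreasing, and the denominator is positive and increasing. So $C_s$ decreases strictly to $0$, starting from $C_{1/2}(0+)=\infty$ and $C_1(0+)=2$.

Let $\alpha_{s,n}$ be the unique positive solution of $C_s(\alpha)=n\alpha+B(\alpha)$, and put $c_{s,n}=C_s(\alpha_{s,n})$. As $n$ grows, $\alpha_{s,n}$ decreases to $0$ and $c_{s,n}$ increases to $C_s(0+)$. Numerically,
\begin{align*}
c_{1/2,n}&\approx1.884,\ 2.680,\ 3.270,\ \ldots\ \to\infty,\\
c_{1,n}&\approx1.480,\ 1.706,\ \ldots\ \to2 .
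\end{align*}

\begin{thm}\label{thm:sharp}
Let $s\in\{\frac12,1\}$ and $c>1$.
\begin{enumerate}
\item If $c\le c_{s,1}$, then $V_s(c)=F_s(c)=s+c/r_1(c)$.
\item If $c=c_{s,n}$ for some $n$, then $V_s(c)=F_s(c)=R_s(c,r_n(c))$.
\item If $c\ge2$, then $V_1(c)=F_1(c)=c/(c-1)$.
\item In all cases, $R_s(c,r_n(c))\le1.02\,F_s(c)$ for some $n$. Hence $F_s(c)\le V_s(c)\le1.02\,F_s(c)$.
\end{enumerate}
\end{thm}

\begin{proof}
If $s=1$ and $c\ge2$, then $R_1(c,\cdot)$ is increasing. Its minimum is $R_1(c,0)$, which the equilibrium attains and which $R_1(c,r_n)$ approaches. This proves 3), and 4) in this case.

Otherwise $c<C_s(0+)$. Then $R_s(c,\cdot)$ decreases up to $\alpha^*=C_s^{-1}(c)$ and increases afterwards. As $c$ grows, $\alpha^*$ decreases and $r_n$ increases, and they coincide at $c=c_{s,n}$. So the minimum defining $F_s$ is at $r_1$ when $c\le c_{s,1}$, and at $r_n$ when $c=c_{s,n}$. With (\ref{sandwich}), this proves 1) and 2).

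For 4) it remains to treat $c_{s,n}\le c\le c_{s,n+1}$. Then $r_{n+1}\le\alpha^*\le r_n$ and $F:=F_s(c)=R_s(c,\alpha^*)$. Stationarity gives $s=-FB'(\alpha^*)$, so for every $\alpha\ge0$,
\begin{multline*}
c+s\alpha-F\,(c-B(\alpha))\\
=F\big[B(\alpha)-B(\alpha^*)-B'(\alpha^*)(\alpha-\alpha^*)\big].
\end{multline*}
Using $B''\le\frac16$ and $c-B(r_j)=jr_j$, we get
\begin{equation}\label{excess}
e_j:=\frac{R_s(c,r_j)}F-1\le\frac{(r_j-\alpha^*)^2}{12\,j\,r_j}.
\end{equation}
The equations defining $r_n$ and $r_{n+1}$, together with $-\frac12\le B'<0$, imply
\[
\big(n-\tfrac12\big)(r_n-r_{n+1})\le r_{n+1},\qquad nr_n\ge(n+1)r_{n+1}.
\]
So one of $r_n,r_{n+1}$ is within $r_{n+1}/(2n-1)$ of $\alpha^*$. Since $r_{n+1}\le\alpha_{s,n+1}\le\alpha_{s,2}$,
\begin{equation}\label{excess2}
\min(e_n,e_{n+1})\le\frac{\alpha_{s,2}}{12\,(2n-1)^2(n+1)} .
\end{equation}

We use the following direct evaluations:
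\begin{gather*}
C_1(0.47)<1.71<2(0.47)+B(0.47),\\
C_{1/2}(1.27)<2.2<C_{1/2}(1.25),\\
2(0.76)+B(0.76)<2.2<1.86+B(1.86).
\end{gather*}
They show that $\alpha_{1,2}<0.47$ and $\alpha_{1/2,2}<1.27$. So (\ref{excess2}) is below $0.02$ unless $s=\frac12$ and $n=1$. In that case we return to (\ref{excess}). If $c\le2.2$, then $1.25<\alpha^*\le r_1<1.86$, and
\[
e_1\le\frac{0.61^2}{12\cdot1.86}<0.017 .
\]
If $c\ge2.2$, then $0.76<r_2\le\alpha^*<1.27$, and
\[
e_2\le\frac{0.51^2}{24\cdot0.76}<0.015 .\qedhere
\]
\end{proof}

\emph{Remark:} The law (\ref{law}) does not involve $p$. With $n=1$ and a fixed gain $\kappa\le\alpha_{1/2,1}\approx1.436$, its limiting budget and mean pool lie on the optimal curve $V_{1/2}$ for every $p\in(0,1]$.

\subsection{Comparison with regulation to an equilibrium}

\begin{cor}\label{cor}
For (\ref{model}) with constant $p$ and unrestricted $k(t)\ge0$, the following hold.
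\begin{enumerate}
\item $V_{1/2}(c)<c/(c-1)$ for every $c>1$, whereas $V_1(c)<c/(c-1)$ exactly when $1<c<2$.
\item Both $V_{1/2}(c)$ and $V_1(c)$ exceed $c/(2(c-1))$, and both are asymptotic to it as $c\downarrow1$.
\item The infimum of $\av k$ subject to $\av l\le2$ is $(3\ln3)/(2p)$. Subject to $\limsup l\le2$, it is $2/p$.
\end{enumerate}
\end{cor}

\begin{proof}
If $c<C_s(0+)$, then $0<r_n<\alpha^*$ for large $n$, so $R_s(c,r_n)<R_s(c,0)$. With Theorem~\ref{thm:sharp} this gives 1).

For $\alpha\le r_1$ we have $R_s(c,\alpha)\ge c/(c-B(r_1))=c/r_1$. By (\ref{Bfacts}), $r_1<2(c-1)$, and $r_1\sim2(c-1)$ as $c\downarrow1$. The first part of Theorem~\ref{thm:sharp} now gives 2).

For 3), note that $F_s$ is strictly decreasing, since $R_s$ decreases in $c$ and $r_1$ increases. At $c_0=\frac32\ln3$ and $s=\frac12$ we have $r_1=\ln3<1.25<\alpha^*$, so $c_0<c_{1/2,1}$. Thus $V_{1/2}=F_{1/2}$ near $c_0$, with value $\frac12+\frac32=2$ at $c_0$. For the peak, $F_1(2)=2$, and the equilibrium attains this value.
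\end{proof}

The last part addresses the question about integral action in \cite{source}. A controller that drives the system to the equilibrium $l=2\beta h$ spends $2/p$ parents per honest block. This is the least possible for that peak, and about $21\%$ more than is needed for that mean.

\section{Implementation details and numerical values}\label{sec:numbers}

Table~\ref{tab} evaluates the formulas above. For a direct comparison, take the parameters $\beta=100$, $h=1$, $p=0.4$ and gain $4$ used in \cite{source}. The equilibrium of that controller has about $253$ tips and $k\approx4.13$, so $c\approx1.652$. With the same average number of parents, the law (\ref{law}) with $n=1$ approaches a mean of about $199.5$ tips and a peak of about $249.5$. By Theorem~\ref{thm:sharp}, no controller with this budget has a smaller mean in the fluid model.

\begin{table}[h]
\centering
\caption{Mean pool size in units of $\beta h$}\label{tab}
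\begin{tabular}{cccc}
\toprule
Budget $c$ & Equilibrium & Best pulsed law & Lower bound\\
\midrule
1.1 & 11 & 6.177 $(n=1)$ & 6.177\\
1.2 & 6 & 3.688 $(n=1)$ & 3.688\\
1.5 & 3 & 2.216 $(n=1)$ & 2.216\\
2 & 2 & 1.755 $(n=1)$ & 1.751\\
3 & 1.5 & 1.449 $(n=3)$ & 1.447\\
\bottomrule
\end{tabular}
\end{table}

In the original units, an honest block issued during a pulse selects a fraction $\kappa/(\varepsilon\beta h)$ of the visible tips. The nodes need a common clock and the value of $h$, and the fluid description requires many blocks in each pulse.

A protocol may impose a floor or a cap on $k$. Theorem~\ref{thm:lower} then still holds, although the pulses may be unavailable. Even so, no equilibrium strictly between the two limits is efficient for the mean. To see this, put $X=1/(c-1)$ and take
\[
x(t)=X+\eta\cos\omega t,\qquad \omega=2\pi j-\pi/2,
\]
where $j$ is a positive integer and $0<\eta<\min(X,1/\omega)$. Then $l=1+X-\eta\sin\omega t$ has the same mean as the equilibrium. With $S=\sqrt{X^2-\eta^2}$, integration gives
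\[
\av{pk}-c=(X-S)\Big(\frac{1+X}{XS}-\omega\Big).
\]
Fix $\omega>(1+X)/X^2$. For small $\eta$ the right side is negative, while $pk(t)\to c$ uniformly as $\eta\to0$. An arbitrarily small modulation of $k$ therefore saves references.

\section{Conclusions and Future Lines of Research}\label{sec:end}

In the fluid Tangle with uniform tip selection, control of the number of parents can improve on the equilibrium curve by a factor approaching two, and by no more. We found the exact optimum for the budgets listed in Theorem~\ref{thm:sharp}. These include the whole range near the stability threshold and the budgets that just cancel the attack.

Between consecutive values $c_{s,n}$ we have determined the optimum only to within $2\%$. Closing this gap appears to require a bound that accounts for the number of pulses per delay period being an integer. Random delays and finite arrival rates are also not covered here.

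\end{document}
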